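# Polynomial-Time Structured Matrix Factorization Without Pure Pixels Under a Fourth-Root Scattering Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider factoring a data matrix into $N$ linearly independent basis vectors and a coefficient matrix whose $L$ columns lie in the unit simplex. Self-dictionary methods do this by convex optimization, but they need pure pixels. Volume minimization needs only scattered data, but it is nonconvex. We show that tractability extends far into the second regime. Scattering is measured by the margin $q$ of the expanded sufficiently scattered condition, after each row of the coefficient matrix is scaled to unit mean. A margin $q>1$ gives identifiability, and $q=\sqrt{N-1}$ is the pure-pixel case. For noiseless data, a semidefinite relaxation of volume minimization is exact once $q$ exceeds a constant times $(N\log L)^{1/3}$. Once $q$ exceeds a constant times $(N\log L)^{1/4}$, a deterministic polynomial-time algorithm, built on a mixed-norm program with the data as dictionary, recovers both factors. On data reduced to $N$ dimensions, this algorithm also tolerates inverse-polynomial relative noise, and estimates the basis up to column scaling with error linear in its noise tolerance.**

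***Index Terms*—Matrix factorization, self-dictionary optimization, semidefinite relaxation, sufficiently scattered condition.**

## I. Introduction

In hyperspectral unmixing, topic modeling and blind source separation, the observations are often mixtures of a few unknown vectors:

$$x_\ell=As_\ell+v_\ell,\qquad s_\ell\ge 0,\quad \mathbf 1^Ts_\ell=1,\qquad \ell=1,\dots,L. \tag{1}$$

Here $A$ has $N\ge2$ linearly independent columns, and $v_\ell$ is noise. In the language of unmixing, $x_\ell$ is a pixel, the columns of $A$ are material signatures, and $s_\ell$ holds the abundances. The task is to recover $A$ and $S=[s_1,\dots,s_L]$ from $X=[x_1,\dots,x_L]$.

The task is well understood under the pure-pixel assumption:

(A1) Every unit vector $e_1,\dots,e_N$ is a column of $S$.

The data then form their own dictionary, and convex programs can select the pure pixels [2]–[4]. Fu and Ma [1] proved that self-dictionary mixed-norm optimization does so robustly.

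Pure pixels are not needed for identifiability. Volume minimization (VolMin) identifies the factors whenever $S$ is *sufficiently scattered* [5]–[8]. We use the quantitative form of this condition studied in [9], with the row scaling of [8]. Let $\bar s>0$ be the mean of the $s_\ell$, and put

$$D=\mathrm{Diag}(\bar s),\qquad Z=D^{-1}S,\qquad \mathcal B_q=\{z\ge0:\|z-\mathbf 1\|_2\le q\}.$$

Our assumption is the following.

(A2) The cone generated by the columns of $Z$ contains $\mathcal B_q$.

We call $q$ the *margin*. For $q<\sqrt N$, the set $\mathcal B_q$ generates the cone $\{z\ge0:\mathbf 1^Tz\ge\sqrt{N-q^2}\,\|z\|_2\}$ used in [9]. For $N\ge3$, $Z$ is sufficiently scattered exactly when (A2) holds for some $q>1$. At the other end, (A2) with $q\ge\sqrt{N-1}$ is equivalent to (A1).

Between these ends, the published guarantees do not give efficient algorithms. The results of [6]–[9] concern global optima of nonconvex problems, and solving VolMin in polynomial time is recorded as an open problem in [11]. The inscribed-ellipsoid method of [10] is convex, but it first enumerates the facets of the data hull, which can be exponentially many. Other approaches rest on different hypotheses, such as data in general position on selected faces [11], [12] or random coefficients [13].

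In this work, we prove that the factorization is computable in polynomial time, and robustly, under (A2) with $q$ of order $(N\log L)^{1/4}$. No randomness or general position is assumed. This covers data in which no abundance exceeds $2/\sqrt N$. For noiseless data with $q$ of order $(N\log L)^{1/3}$, we prove that a single semidefinite relaxation of VolMin is exact. Both proofs use the data as a dictionary, but for representing matrices rather than pixels.

## II. Convex Formulations Without Pure Pixels

Throughout, $\|v_\ell\|_2\le\epsilon$ and $A$ is $N\times N$. Without noise, the latter is arranged by restricting to the range of $X$. With noise, our statements apply after an orthogonal projection to $N$ dimensions, and $A$ denotes the projected basis, assumed invertible. We treat convex programs of polynomial size as exactly solvable in polynomial time. Unmarked norms are Euclidean or spectral, and logarithms are natural.

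Let $\bar x$ be the mean pixel. The VolMin criterion of [8] maximizes $|\det Q|$ subject to $QX\ge0$ and $Q\bar x=\mathbf 1$. Substituting $Y=Q^TQ$ gives the relaxation

$$\begin{aligned}\max_{Y\succ0}\quad&\log\det Y\\ \text{s.t.}\quad&x_\ell^TYx_j\ge0\ \text{ for all }\ell,j,\qquad \bar x^TY\bar x\le N.\end{aligned}\tag{2}$$

Products of linear constraints have been used in a similar way to approximate minimum-volume ellipsoids [14].

Our second formulation searches for the rows of $Q$ in the dual polytope (cf. [8], [15]). For a tolerance $\lambda\ge0$, let $\hat X$ have columns $\hat x_\ell=(x_\ell+\lambda\bar x)/(1+\lambda)$, and define

$$\mathcal P=\{g:\hat X^Tg\ge0,\ \bar x^Tg=1\}.$$

We write $\mathrm{LP}(\psi)$ for a vertex of $\mathcal P$ that maximizes $g^T\psi$. The difficulty is to find useful directions $\psi$. We take them from the rows $c^\ell$ of a solution to

$$\begin{aligned}\min_{C\in\mathbb R^{L\times N},\,t,\,\rho}\quad&\rho\\ \text{s.t.}\quad&\hat XC=I,\qquad \|c^\ell\|\le t_\ell\ \text{ for all }\ell,\qquad \hat Xt=\rho\bar x.\end{aligned}\tag{3}$$

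Without noise, $\rho=\sum_\ell t_\ell$. Thus (3) is an $l_2/l_1$ mixed-norm problem in which the row bounds must have barycenter $\bar x$.

The algorithm below uses Khachiyan's ellipsoidal rounding updates [16] and an initialization as in [17]. It takes an integer $m\ge1$ and the constants $\delta=1/(100N^2)$ and $\eta=\delta/(100N)$.

**Algorithm 1:**

1. For $i=1,\dots,N$, choose $\psi\ne0$ orthogonal to $g_1,\dots,g_{i-1}$. Let $g_i$ maximize $|g^T\psi|$ over $\mathcal P$, and set $\pi_i=1$.
2. Let $\Sigma=\sum_i\pi_ig_ig_i^T$. Multiply the data by $\Sigma^{1/2}$ and the $g_i$ by $\Sigma^{-1/2}$, so that $\Sigma$ becomes $I$.
3. Obtain one candidate point from (3), as described in Lemma 2 below. Also, for each $i$, extend $\psi_i=g_i/\|g_i\|$ to an orthonormal basis. For every other vector $f$ of this basis, take as candidates the points $\mathrm{LP}(\psi)$ for $\lceil5/\sqrt\eta\rceil$ equally spaced unit vectors $\psi$ in the plane of $\psi_i$ and $f$.
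4. If a candidate $g$ has $\|g\|^2>1+\eta$, multiply all $\pi_i$ by $1-\eta/(4N)$, append $g$ with weight $\eta/4$, and return to line 2.
5. Otherwise, maximize $|g^T\psi_i|$ over $\mathcal P$ for each $i$ with $\|g_i\|^2\ge1-\delta/4$. Keep a maximal subset of the maximizers with mutual distances above $1/2$. Use them, in the original coordinates, as the rows of $Q$, and output $\hat B=Q^{-1}$.

## III. Main Results

Our first result concerns the relaxation.

**Theorem 1:** *Let $\epsilon=0$, and assume (A2) with*

$$q\ge2+\big(N\log(N^5L)\big)^{1/3}.$$

*Then $Y=(AD^2A^T)^{-1}$ is the unique optimal solution to Problem (2). From it, $A$ and $S$ are recovered exactly, up to the order of the materials, by at most $NL$ linear programs.*

The reason is a self-dictionary identity. We show that $\bar x\bar x^T-AD^2A^T=XWX^T$ for some entrywise nonnegative $W$. Under (A1), $W$ can be supported on pairs of distinct pure pixels. Under the hypothesis of Theorem 1, pairs of pixels with no material in common play the same role.

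Algorithm 1 needs a smaller margin and handles noise.

**Theorem 2:** *Let $\kappa=\log(4NL)$. Assume (A2) with*

$$q^2\ge3+6\sqrt{N\kappa/m},\tag{4}$$

*and assume that*

$$\frac{3\epsilon}{\sigma_{\min}(AD)}\le\lambda\le\frac1{2400N^2}.\tag{5}$$

*Then Algorithm 1 stops after $O(N^7\log N)$ rounds. Each round solves Problem (3), its dual, and $L^m+\mathrm{poly}(N)$ linear programs. After a permutation of its columns, the output satisfies*

$$\|\hat B-AD\|\le15\sqrt N\,\lambda\,\|AD\|.$$

*If $\epsilon=\lambda=0$, then $A$ and $S$ are recovered exactly, up to the order of the materials.*

With $m=1$, this is a deterministic polynomial-time algorithm for $q$ of order $(N\log L)^{1/4}$. For any $q\ge2$, a suitable $m$ gives running time $L^{O(1+N\log L/q^4)}$.

The size of the margin deserves comment. By Lemma 1 below, a linear program is certain to detect a true facet when its direction $r$, in abundance coordinates, has $\|r\|_\infty>\|r\|/q$. A typical random direction has this property only when $q$ is at least of order $\sqrt{N/\log N}$. Both theorems go below that level by using the fact that the data cone has only $L$ generators.

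The results can also be read in terms of the uniform pixel purity level $\gamma$ of [7], for which VolMin is identifiable when $N\ge3$ and $\gamma>1/\sqrt{N-1}$. Suppose that the mean abundances are roughly balanced:

$$N\bar s\le2\cdot\mathbf 1,\qquad\|N\bar s-\mathbf 1\|\le2q.\tag{6}$$

Then $ND$ maps $\mathcal B_q$ into $\mathcal B_{4q}$, so (A2) follows from $\mathcal B_{4q}\subseteq\mathrm{cone}(S)$. That inclusion means $\gamma\ge(N-16q^2)^{-1/2}$ [9]. Hence, under (6) and for $\log L=o(N)$, polynomial time is reached at

$$\gamma=\frac{1+O\big(\sqrt{(\log L)/N}\big)}{\sqrt{N-1}},$$

within a factor $1+o(1)$ of the identifiability bound.

For equal mean abundances, (5) allows noise of order $\sigma_{\min}(A)/N^3$, and the smallest admissible $\lambda$ gives an error linear in $\epsilon$. In comparison, Theorem 1 of [9] treats a global optimum of VolMin. It allows noise of order $\sigma_{\min}(A)q^2/(N^{9/2}(N-q^2))$ and gives an error proportional to $\sqrt\epsilon$.

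## IV. Proof of the Theorems

Both proofs use the same coordinates. Let $\bar v$ be the mean noise vector and put $B=AD+\bar v\bar s^T$, so that $B=AD$ without noise. We associate $y=B^Tg$ with each $g$. The rows that we seek are $h_n=B^{-T}e_n$.

**Lemma 1:** *Assume (A2) with $q\ge1$, and (5). Then $h_n\in\mathcal P$ for all $n$, and some $g\in\mathcal P$ has $\hat X^Tg>0$. Every $g\in\mathcal P$ satisfies $\mathbf 1^Ty=1$ and*

$$|y^Tr|\le(1+6\lambda)\max\{\|r\|_\infty,\ \|r\|/q\}\quad\text{for all }r\in\mathbb R^N.\tag{7}$$

*In particular, $\|y\|\le1+6\lambda$.*

*Proof:* The columns $z_\ell$ of $Z$ have mean $\mathbf 1$ and satisfy $\bar s^Tz_\ell=1$. Hence $\bar x=B\mathbf 1$ and $x_\ell=B(z_\ell+\nu_\ell)$, where $\nu_\ell=B^{-1}(v_\ell-\bar v)$. Since $\|B-AD\|\le\epsilon\le\sigma_{\min}(AD)/3$, we have $\|\nu_\ell\|\le\lambda$. Membership in $\mathcal P$ now reads

$$\mathbf 1^Ty=1,\qquad y^T(z_\ell+\nu_\ell)\ge-\lambda\ \text{ for all }\ell.$$

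This holds for $y=e_n$, and it holds with strict inequalities for $y=\bar s$.

Let $\|r\|_\infty\le1$ and $\|r\|\le q$. By (A2), $\mathbf 1-r=Zw$ for some $w\ge0$, and $\mathbf 1^Tw=\bar s^T(\mathbf 1-r)\le2$. Therefore $y^Tr\le1+2\lambda(1+\|y\|)$. The choice $r=y/\|y\|$ gives $\|y\|\le2$. Substituting this bound and applying the result to $\pm r$ proves (7). ∎

### A. Proof of Theorem 1

Here $\lambda=0$. Steps 1 and 2 construct a set $\mathcal G$ of pixels, weights $\omega_\ell>0$ and vectors $u_\ell$ such that

$$\mathbf 1\mathbf 1^T-I=\sum_{\ell\in\mathcal G}\omega_\ell z_\ell u_\ell^T,\qquad u_\ell\ge0,\qquad\|u_\ell-\mathbf 1\|<q.\tag{8}$$

If $q^2\ge N-1$, then (A1) holds, and we pair a pure pixel of material $n$ with $\mathbf 1-e_n$. We may therefore assume that $k=\lfloor q^2\rfloor$ satisfies $4\le k\le N-2$.

*Step 1):* Let $\chi$ be the indicator vector of a uniformly random $k$-subset of the materials, and put $\chi'=\mathbf 1-\chi$. By (A2), we can fix representations

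$$\chi'=\sum_\ell w_\ell(\chi)\frac{z_\ell}{\|z_\ell\|_1},\qquad0\le w_\ell(\chi)\le N.$$

Let $\mathcal G$ consist of the pixels with $\mathbb E\,w_\ell(\chi)\ge1/(N^4L)$. Write $\chi'=\zeta+d$, where $\zeta$ is the part of the sum over $\mathcal G$. Then $\zeta,d\ge0$ and $\mathbb E\|d\|_1\le N^{-4}$.

We now compensate for $d$ exactly. Let $\mathbb E_n$ denote expectation conditional on $\chi_n=1$. Under this condition, the $n$th entries of $\chi'$, $\zeta$ and $d$ vanish, and $\mathbb E_n\|d\|\le N^{-3}/2$. On the other $N-1$ coordinates,

$$\mathbb E_n[\chi'\chi'^T]\succeq\frac{(N-k)(k-1)}{(N-1)(N-2)}I\succeq\frac1NI,\qquad\|\mathbb E_n[d\chi'^T]\|\le\frac1{2N}.$$

So the equation $\mathbb E_n[\zeta\chi'^T]\,\theta_n=\mathbb E_nd$ has a solution with $\|\theta_n\|\le N^{-2}$.

Define a random vector $f$ by $f_n=\chi_n(1+\theta_n^T\chi')$. Then $f\ge0$ and $\|f-\chi\|_1\le k/N$. Moreover,

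$$\frac Nk\mathbb E[\zeta f_n]=\mathbb E_n\zeta+\mathbb E_nd=\frac{N-k}{N-1}(\mathbf 1-e_n).$$

For $\ell\in\mathcal G$, let $\mathbb E^\ell$ denote expectation after reweighting by the density $w_\ell(\chi)/\mathbb E\,w_\ell(\chi)$. Expanding $\zeta$ in the last display gives the identity in (8), with $u_\ell=\frac Nk\mathbb E^\ell f\ge0$.

*Step 2):* We show that $u_\ell$ is close to $\mathbf 1$. Let $a$ be a unit vector. Maclaurin's inequality, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\mathbb E\,e^{a^T\chi}\le\Big(\frac1N\sum_ne^{a_n}\Big)^k\le\exp\Big(\frac kN(\mathbf 1^Ta+1)\Big).$$

The density defining $\mathbb E^\ell$ is at most $N^5L$. By Jensen's inequality,

$$a^T\mathbb E^\ell\chi\le\log\mathbb E^\ell e^{a^T\chi}\le\log(N^5L)+\frac kN(\mathbf 1^Ta+1).$$

Maximizing over $a$ and using $\|f-\chi\|_1\le k/N$, we obtain

$$\|u_\ell-\mathbf 1\|\le2+\frac Nk\log(N^5L)\le2+\frac{(q-2)^3}k<q,$$

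because $k>q^2-1>(q-2)^2$. This completes (8).

*Step 3):* Put $H=B^TYB$. The constraints of (2) become $Z^THZ\ge0$ and $\mathbf 1^TH\mathbf 1\le N$. Each $u_\ell$ lies in $\mathrm{cone}(Z)$ by (A2), so (8) yields

$$\mathbf 1^TH\mathbf 1-\mathrm{tr}\,H=\sum_{\ell\in\mathcal G}\omega_\ell z_\ell^THu_\ell\ge0.$$

Thus $\mathrm{tr}\,H\le N$. By the arithmetic–geometric mean inequality, $\det H\le1$, with equality only for $H=I$. Since $H=I$ is feasible, the unique solution is $Y=(BB^T)^{-1}$.

*Step 4):* It remains to find the $h_n$. We can recognize them from $Y$, because $g^TY^{-1}g=\|y\|^2$. Indeed, if $g\in\mathcal P$ and $\|y\|=1$, then (7) with $r=y$ forces $\|y\|_\infty=1$. Together with $\mathbf 1^Ty=1$, this makes $y$ one of the $e_n$.

Suppose that $h_n$ is known for $n$ in a proper subset $F$ of the materials, initially empty. For each pixel, compute $\mathrm{LP}(\psi)$ with

$$\psi=x_\ell-\sum_{n\in F}(h_n^Tx_\ell)\,Y^{-1}h_n.$$

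Here $\psi=Br$, where $r$ is $z_\ell$ with its entries in $F$ set to zero.

Every row of $\mathbf 1\mathbf 1^T-I$ is nonzero, so $r\ne0$ for some $\ell\in\mathcal G$. The diagonal of that matrix is zero, so $u_\ell$ vanishes on the support of $z_\ell$. By (8), this support has fewer than $q^2$ elements. After scaling $r$ to have largest entry one, we therefore have $\|r\|<q$.

By (7), the maximum of $y^Tr$ over $\mathcal P$ is one, and a maximizer satisfies $y^T(\mathbf 1-r)=0$. For small $\tau>0$, the vector $\mathbf 1-r+\tau e_n$ lies in $\mathcal B_q$ for all $n$. So does $\mathbf 1-r-\tau e_n$ whenever $r_n<1$. Hence $y\ge0$, and $y$ is supported on $\{n:r_n=1\}$. A vertex maximizer is thus some $h_n$ with $n\notin F$.

After $N$ such passes, we know $B^{-1}$ up to row order, and hence $Z=B^{-1}X$. By (A2), $Z$ has rank $N$, so $\bar s$ is the unique solution of $Z^T\bar s=\mathbf 1$. Finally, $A=BD^{-1}$ and $S=DZ$. ∎

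### B. Proof of Theorem 2

The coordinate changes in line 2 multiply $B$ by $\Sigma^{1/2}$ and leave $y$ unchanged. The conclusions of Lemma 1 therefore hold in every round.

*Step 1):* We first describe the candidate obtained from (3). The argument combines sign rounding as in [18] with Maurey's sampling method [19].

**Lemma 2:** *From (3), its dual, and at most $L^m$ linear programs, one can deterministically compute $g^\circ\in\mathcal P$ such that*

$$\|g\|^2\le\big(1+2\sqrt{N\kappa/m}\big)\|g^\circ\|^2\quad\text{for all }g\in\mathcal P.$$

*Proof:* The dual of (3) is

$$\max_{G,\,g_0}\ \mathrm{tr}\,G\quad\text{s.t.}\quad\|G^T\hat x_\ell\|\le g_0^T\hat x_\ell\ \text{ for all }\ell,\qquad g_0^T\bar x=1.$$

Since $\mathcal P$ is nonempty and bounded, $\hat X$ has rank $N$. The primal is strictly feasible with $t$ a large multiple of $\mathbf 1$. The dual is strictly feasible with $G=0$, by Lemma 1. Both optima are therefore attained, with a common value $\rho>0$.

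We first round the dual solution. Put $\tau=\sqrt{2\kappa}$ and $p_\ell=G^T\hat x_\ell/(g_0^T\hat x_\ell)$, with $0/0=0$, so that $\|p_\ell\|\le1$. For $\xi\in\{\pm1\}^N$, define

$$\Phi(\xi)=\frac{\|G\xi\|^2}{\|G\|_F^2}-N\sum_\ell\frac{\cosh(\tau p_\ell^T\xi)}{\cosh(\tau^2)}.$$

For uniform signs, $\mathbb E\,\Phi\ge1-2NLe^{-\kappa}=1/2$. The conditional expectations of $\Phi$ have closed forms, so fixing one sign at a time produces $\xi$ with $\Phi(\xi)\ge1/2$. The first term of $\Phi$ is at most $N$. It follows that $|p_\ell^T\xi|<\tau$ for all $\ell$, and that

$$\|G\xi\|^2\ge\|G\|_F^2/2\ge\rho^2/(2N).$$

Consequently, $g_\pm=g_0\pm G\xi/\tau$ satisfy $\hat X^Tg_\pm\ge0$. The two numbers $\bar x^Tg_\pm$ are positive and sum to two, while $\|g_+\|+\|g_-\|\ge2\|G\xi\|/\tau$. Hence one of the points $g_\pm/(\bar x^Tg_\pm)\in\mathcal P$ has norm at least $\rho/(2\sqrt{N\kappa})$.

Next, put $\phi_\ell=(c^\ell)^T/t_\ell$ for $t_\ell>0$, so that $\|\phi_\ell\|\le1$. Compute $\mathrm{LP}(\bar\phi)$ for every average $\bar\phi$ of $m$ of these vectors, with repetitions allowed. Let $g^\circ$ be the longest point found in either part, and write $a=\|g^\circ\|$. Then $\rho\le2a\sqrt{N\kappa}$.

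Fix $g\in\mathcal P$. The numbers $t_\ell\,g^T\hat x_\ell/\rho$ form a probability distribution on the pixels. Under it, $\mathbb E\,\phi_\ell=g/\rho$, because $\hat XC=I$. Let $\bar\phi$ be the average of $m$ independent draws. Every outcome satisfies $g^T\bar\phi\le a\|\bar\phi\|$, so

$$\frac{\|g\|^2}\rho\le a\,\big(\mathbb E\|\bar\phi\|^2\big)^{1/2}\le a\Big(\frac{\|g\|^2}{\rho^2}+\frac1m\Big)^{1/2}.$$

This implies $\|g\|^2\le a^2+a\rho/\sqrt m$, and the lemma follows. ∎

*Step 2):* We bound the number of rounds using $\Sigma_y=\sum_i\pi_iy_iy_i^T$. The weights always sum to $N$. By Lemma 1,

$$\mathrm{tr}\,\Sigma_y\le N(1+6\lambda)^2,\tag{9}$$

so $\det\Sigma_y\le2^N$.

Write the directions chosen in line 1 as $Br_1,\dots,Br_N$. The matrix $(y_i^Tr_j)$ is triangular, and $|y_i^Tr_i|\ge\|r_i\|_\infty\ge\|r_i\|/\sqrt N$ because every $h_n$ is feasible. By Hadamard's inequality, $\det\Sigma_y\ge N^{-N}$ initially.

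With $\alpha=\eta/4$, each update multiplies the determinant by at least

$$(1-\alpha/N)^{N-1}\big(1-\alpha/N+\alpha(1+\eta)\big)\ge e^{\alpha\eta-2\alpha^2}=e^{\eta^2/8}.$$

Here we used $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. There are thus at most $8N\log(2N)/\eta^2$ updates.

*Step 3):* Consider the last round, in which every candidate has squared norm at most $1+\eta$. Lemma 2 and (4) give

$$\|h_n\|^2\le\beta:=(1+\eta)\big(1+2\sqrt{N\kappa/m}\big),\qquad(1-\delta)q^2\ge2\beta.\tag{10}$$

In each plane of line 3, every direction makes an angle of at most $\pi\sqrt\eta/5$ with a tested direction. Hence every $g\in\mathcal P$ satisfies

$$(g^T\psi_i)^2+(g^Tf)^2\le(1+\eta)^2\le1+3\eta.\tag{11}$$

In particular, $\|g_i\|^2\le1+3\eta$.

Put $\omega_i=\pi_i\|g_i\|^2$ and $r_i=B^{-1}\psi_i$, whose entries are $r_{in}=h_n^T\psi_i$. Since $\Sigma=I$,

$$\sum_i\omega_i=N,\qquad\sum_i\omega_ir_{in}^2=\|h_n\|^2.\tag{12}$$

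Call $i$ *short* if $\|g_i\|^2<1-\delta/4$. The nonnegative terms $\pi_i(1+3\eta-\|g_i\|^2)$ sum to $3\eta N$. So the short indices have total $\omega$-weight at most $12\eta N/\delta=0.12$.

If $i$ is not short, apply (7) to $y_i^Tr_i=\|g_i\|$. Since $12\lambda\le\delta/2$, we get

$$\max\{\|r_i\|_\infty^2,\ \|r_i\|^2/q^2\}\ge1-3\delta/4.$$

If $r_{in}^2\ge1-3\delta/4$ for some $n$, we *assign* $i$ to one such material. Otherwise we call $i$ *diffuse*, and (10) gives $\|r_i\|^2\ge2\beta$.

When $i$ is assigned to $n$, (11) gives $(h_n^Tf)^2\le\delta$ for each of the other $N-1$ basis vectors $f$. Therefore

$$\|h_n\|^2\le1+N\delta.\tag{13}$$

*Step 4):* We show that every material has an assigned index. Let $J$ be the set of materials without one, and let $\Omega$ be the total $\omega$-weight of the diffuse indices. The assigned indices have total weight at least $N-\Omega-0.12$. Subtracting their contributions from (12) and using (13), we find

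$$\begin{aligned}0\le\sum_{n\notin J}\ \sum_{i\text{ diffuse}}\omega_ir_{in}^2&\le(N-|J|)(1+N\delta)-(1-\delta)(N-\Omega-0.12)\\&\le\Omega+0.14-|J|.\end{aligned}\tag{14}$$

By (10) and (12), each $n\in J$ contributes at most $\beta$ to the corresponding sum. Summing over all materials and using $\beta\ge1$ gives

$$2\beta\Omega\le\sum_{i\text{ diffuse}}\omega_i\|r_i\|^2\le(\Omega+0.14-|J|)+\beta|J|\le\beta(\Omega+0.14).$$

Thus $\Omega\le0.14$. By (14), $|J|\le0.28$, so $J$ is empty.

*Step 5):* Now (13) holds for all $n$. Since $\Sigma=I$, we have $\Sigma_y=B^TB$ and

$$\mathrm{tr}\,\Sigma_y^{-1}=\sum_n\|h_n\|^2\le N+0.01.$$

Together with (9), this shows that each eigenvalue $\mu$ of $B^TB$ satisfies $\mu+1/\mu-2\le0.02$. Hence $5/6\le\mu\le6/5$. It follows that $\|r_i\|^2\le6/5$, so no index is diffuse. Line 5 therefore processes exactly the assigned indices.

Let $i$ be assigned to $n$, and put $r=r_i/r_{in}$. Then $r_n=1$ and $\|r_{-n}\|\le1/2$, where the subscript $-n$ deletes entry $n$. The maximizer in line 5 satisfies $|y^Tr|\ge1$, because $h_n\in\mathcal P$.

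Take any $w$ with $w_n=0$ and $\|w\|\le1/2$. Then $\|r\pm w\|_\infty\le1$ and $\|r\pm w\|^2\le2\le q^2$. By (7),

$$|y^Tr|+|y^Tw|\le1+6\lambda.$$

Consequently $\|y_{-n}\|\le12\lambda$ and $1-6\lambda\le|y_n|\le1+6\lambda$. The constraint $\mathbf 1^Ty=1$ makes $y_n$ positive, so $\|y-e_n\|\le14\lambda$.

Maximizers for the same material are thus less than $1/2$ apart, and maximizers for different materials are more than one apart. Line 5 keeps exactly one per material.

Return to the original coordinates and order the rows accordingly. Then $QB=I+E$ with $\|E\|\le14\sqrt N\lambda\le0.01$, so $\hat B=B(I+E)^{-1}$. Combining this with $\|B-AD\|\le\epsilon\le\lambda\|AD\|/3$ gives the stated error bound. If $\epsilon=\lambda=0$, then $\hat B=AD$, and $A$ and $S$ follow as in the last step of Section IV-A. ∎

## V. An Example With Only Heavily Mixed Pixels

The hypothesis of Theorem 2 can hold with polynomially many pixels, none of them close to pure.

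**Proposition 1:** *Let $L=N^4$ and $p=N^{-1/2}$. Independently for each pixel, include each material with probability $p$, redraw if none is included, and give the included materials equal abundances. With probability tending to one as $N\to\infty$, all abundances are at most $2/\sqrt N$, and (A2) holds with $q^2=3+6\sqrt{N\kappa}$.*

*Proof:* The abundance bound follows from Chernoff's inequality. By symmetry, $\mathbb E\|N\bar s-\mathbf 1\|^2\le N^2/L$, so (6) holds with probability tending to one. It remains to prove $\mathcal B_{4q}\subseteq\mathrm{cone}(S)$. By separation, it suffices to show that whenever $y^Tz<0$ for some $z\in\mathcal B_{4q}$, some pixel has $y^Ts_\ell<0$.

Round the entries of $pz$ to multiples of $1/N$, upward where $y_n<0$ and downward elsewhere. For large $N$, this gives $b\in[0,1]^N$ with $y^Tb<0$ and $\|b-p\mathbf 1\|\le5pq$.

Take $N$ empty sets and place each material $n$, independently, in a uniformly random $Nb_n$ of them. Each set then has the product law with inclusion probabilities $b$. The indicator vectors of the sets average to $b$, so at least one has negative inner product with $y$. Under that product law, this event therefore has probability at least $1/N$.

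The likelihood ratio of that law to the one with inclusion probability $p$ has second moment at most

$$\exp\Big(\frac{\|b-p\mathbf 1\|^2}{p(1-p)}\Big)=e^{O(\sqrt{\log N})}.$$

By the Cauchy–Schwarz inequality, $\Pr(y^Ts_\ell<0)\ge N^{-2-o(1)}$, uniformly over such $y$.

Halfspaces through the origin have VC dimension $N$. By the $\varepsilon$-net theorem [20], a sample of size $O((N/\varepsilon)\log(N/\varepsilon))$ meets all of those with probability mass at least $\varepsilon$, except with vanishing probability. For $\varepsilon=N^{-2-o(1)}$, the sample size $L=N^4$ is enough. ∎

## VI. Conclusion

We showed that simplex-structured matrix factorization is solvable in polynomial time, with robustness to small bounded noise, when the row-normalized abundances have scattering margin of order $(N\log L)^{1/4}$. For noiseless data with margin of order $(N\log L)^{1/3}$, the semidefinite relaxation of VolMin is exact.

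The polynomial-time guarantees improve on (A1) only when $N$ is large relative to $\log L$, and the running-time bound for Algorithm 1 has high degree. We have not shown that either exponent is optimal. Whether the same margins suffice for uniformly scattered data that violate the balance condition (6) is also left open.

## References

[1] X. Fu and W.-K. Ma, "Robustness analysis of structured matrix factorization via self-dictionary mixed-norm optimization," *IEEE Signal Process. Lett.*, vol. 23, no. 1, 2016.

[2] E. Esser, M. Möller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, vol. 21, no. 7, 2012.

[3] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," in *Proc. STOC*, 2012.

[4] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, vol. 15, 2014.

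[5] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, 2014.

[6] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[7] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

[8] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 25, no. 3, 2018.

[9] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

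[10] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," *SIAM J. Imaging Sci.*, vol. 11, no. 2, 2018.

[11] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Math. Data Sci.*, vol. 3, no. 2, 2021.

[12] R. Ge and J. Zou, "Intersecting faces: Non-negative matrix factorization with new guarantees," in *Proc. ICML*, 2015.

[13] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[14] A. Mittal and G. A. Hanasusanto, "Finding minimum volume circumscribing ellipsoids using generalized copositive programming," *Oper. Res.*, vol. 70, no. 5, 2022.

[15] M. Abdolali, G. Barbarino, and N. Gillis, "Dual simplex volume maximization for simplex-structured matrix factorization," arXiv:2403.20197, 2024.

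[16] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, no. 2, 1996.

[17] P. Kumar and E. A. Yıldırım, "Minimum-volume enclosing ellipsoids and core sets," *J. Optim. Theory Appl.*, vol. 126, no. 1, 2005.

[18] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.
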